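# Minimax sample complexity of expectation-constrained optimization under heavy-tailed noise and trajectory-wise regularity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study smooth nonconvex problems with expectation equality constraints and non-negativity bounds, whose oracle errors have bounded $p$th moments, $p\in(1,2)$. Han, Wang, Xu and Zhang analyze a stochastic SQP method for these problems under regularity conditions imposed at its own iterates. We consider the class of problems on which these conditions hold with probability $1-\mathcal O(\epsilon)$. We then determine how many Jacobian samples the best randomized algorithm needs to find an expected $\epsilon$-KKT point on this class. Smoothness and boundedness are assumed on the whole orthant, with a sufficiently large fixed constant, and the dimension is unrestricted.

If the SQP method uses Jacobian batches of order $\epsilon^{-b}$, $b\ge 3/(p-1)$, the answer is $\epsilon^{-\min\{b+2,\,(5p-3)/(p-1)\}}$ up to a logarithmic factor. For the batch sizes of Han et al. it is $\Theta(\epsilon^{-(5p-3)/(p-1)})$. For their SPIDER variant, under mean $p$th-moment smoothness, it is $\Theta(\epsilon^{-(3p-1)/(p-1)})$. On these classes, their exponents can therefore be lowered for every $p<2$, but the limiting exponents $7$ and $5$ cannot. The matching algorithm uses only $\mathcal O(\epsilon^{-p/(p-1)})$ constraint values. The lower bounds concern regularity with high probability or along the noise-free run. They make no claim about sampled runs that are regular with probability one.

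**Keywords** Nonconvex constrained optimization, sequential quadratic programming, heavy-tailed noise, constraint qualification, lower complexity bound

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ f(x):=\mathbb E[\mathbf F(x;\xi)]\quad\text{s.t.}\quad c(x):=\mathbb E[\mathbf C(x;\zeta)]=0,\quad x\ge0, \tag{1.1}$$

where $c$ takes values in $\mathbb R^m$ and the sample functions are continuously differentiable. An algorithm observes samples of $\nabla\mathbf F$, $\mathbf C$ and $\nabla\mathbf C\in\mathbb R^{n\times m}$, whose errors may have infinite variance.

Han et al. [1] solve (1.1) by a normalized-step stochastic SQP method, NS-SQP. They assume a projected feasibility error bound and a near-active linear independence condition at the iterates of the method. The method then needs $\mathcal O(\epsilon^{-(3p+1)/(p-1)})$ constraint values and Jacobians with mini-batches, and $\mathcal O(\epsilon^{-(2p+1)/(p-1)})$ with SPIDER-type estimation. As $p\uparrow2$ the exponents tend to $7$ and $5$. They ask whether $7$ can be lowered to $6$.

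Several related bounds are known under bounded variance. Shi and Wang [2] and Shen et al. [3] obtain exponent $6$ for SQP-type methods, the latter conditioned on an event concerning the run. Curtis et al. [4] obtain exponent $6$ for a single-loop penalty method. Cui et al. [5] obtain exponent $3$ for equality constraints, using mean-squared smoothness, Lipschitz Hessians, and linear independence on a convex set containing all possible iterates. Under heavy tails, the interior-point SQP method of Fang et al. [6] has exponent $(6p-4)/(p-1)$ under its own assumptions. Lower bounds for unconstrained problems appear in [7, 8], and under heavy tails in [9, 10].

The hypothesis of [1] refers to a particular run, so it changes when the batch sizes change. The question of improvement thus has two readings. One may reduce the batches and assume regularity along the new run, or one may ask for a cheaper algorithm for the same problems. We show that, when regularity is required with high probability, these readings have different answers. We know of no earlier minimax result for a class defined by regularity along a trajectory.

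### 1.1 Main Challenges

(1) A hard instance must be regular along the run of NS-SQP, and any algorithm may imitate that run. The instance must ensure that every imitation with fewer samples loses the regular route.

(2) For the same reason, a cheaper algorithm cannot rely on a constraint qualification at its own iterates. It must still reach feasibility from an infeasible start and then find a KKT point.

### 1.2 Contributions

Our results are stated for the classes of Definition 2, on which a run of NS-SQP is regular with high probability.

- A sharper analysis allows NS-SQP to use smaller batches (Theorem 1). As $p\uparrow2$, the exponents tend to $5$ for Jacobians and $6$ for values. This answers the question of [1] positively in its first reading.
- A three-phase method lowers both constraint exponents of [1] for every $p<2$ (Theorem 2). It needs only one approximate SQP trajectory to be regular for a constant time.
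- We prove matching Jacobian lower bounds for all randomized algorithms (Theorems 3 and 4). They hold in high dimension with one constraint, a known objective, and any fixed number of value samples. This answers the question negatively in its second reading.
- If only the noise-free run is regular, the sample complexity is at least exponential in the inverse square of the regularity constant (Proposition 1).

| Estimation in [1] | Result | Gradients | Jacobians | Values |
|---|---|---|---|---|
| Mini-batch | NS-SQP [1] | $3p-2$ | $3p+1$ | $3p+1$ |
| | Theorem 2 | $3p-2$ | $5p-3$ | $p$ |
| | Lower bound | | $5p-3$ | |
| SPIDER | NS-SQP [1] | $2p-1$ | $2p+1$ | $2p+1$ |
| | Theorem 2 | $2p-1$ | $3p-1$ | $p$ |
| | Lower bound | | $3p-1$ | |

Table 1: Sample complexity on the classes defined by the batch sizes of [1]. An entry $e$ stands for $\epsilon^{-e/(p-1)}$.

### 1.3 Notations, preliminaries and organization

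Let $q:=p/(p-1)$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\Pi$ is the projection onto $\mathbb R^n_{\ge0}$. We fix $M\ge1$ and $\alpha,\nu,\varrho\in(0,1]$. The letter $C$ denotes constants depending only on $p,M,\alpha,\nu,\varrho$. The tolerance $\epsilon$ is sufficiently small in terms of the fixed parameters. The initial point $x_1\ge0$ is part of the problem.

To compare different algorithms on a common domain, we impose the basic assumptions of [1] on all of $\mathbb R^n_{\ge0}$.

**Assumption 1** *The quantities $\|\nabla f\|$, $\|c\|$, $\|\nabla c\|_F$ and $f(x_1)-\inf f$ are at most $M$. The maps $\nabla f$ and $\nabla c$ are $M$-Lipschitz.*

**Assumption 2** *The three oracles are unbiased, with $p$th central moments at most $M^p$. Jacobian errors are measured in the Frobenius norm.*

These two assumptions hold throughout. The next is used only where stated.

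**Assumption 3** *For each $\mathbf G\in\{\nabla\mathbf F,\mathbf C,\nabla\mathbf C\}$, $\mathbb E\|\mathbf G(x)-\mathbf G(x')\|_F^p\le M^p\|x-x'\|^p$, with the same sample at both points.*

In one *call*, an algorithm chooses an oracle and at most two points. It receives the evaluations of one fresh sample at those points. We measure accuracy by

$$\mathcal R(x):=\|c(x)\|+\inf_{\lambda\in\mathbb R^m,\ \mu\ge0}\big\{\|\nabla f(x)+\nabla c(x)\lambda-\mu\|+\mu^\top x\big\}\le 2M .$$

For a class $\mathcal P$, let $N_J(\mathcal P)$ be the least Jacobian budget of a randomized algorithm whose output $\hat x$ satisfies $\mathbb E\mathcal R(\hat x)\le\epsilon$ on every problem in $\mathcal P$. The other two budgets may be any finite numbers independent of the problem and its dimension. An expected $\epsilon$-KKT point in the sense of [1] has $\mathbb E\mathcal R\le3\epsilon$, and Theorem 3 excludes this as well.

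Section 2 presents the algorithms and the problem classes. Section 3 analyzes convergence, and Section 4 proves the upper and lower sample bounds.

## 2 Algorithm framework

### 2.1 NS-SQP and its problem classes

Call $\omega=(x,g,r,J)$ *admissible* if $x\ge0$ and $\|g\|,\|r\|,\|J\|_F\le M$. Let $|\omega-\omega'|$ be the sum of the four distances. The normal and total steps are

$$v(\omega):=\arg\min_{x+v\ge0}\ \tfrac12\|r+J^\top v\|^2+\tfrac12\|v\|^2, \tag{2.1}$$

$$d(\omega):=\arg\min\big\{g^\top d+\tfrac12\|d\|^2:\ J^\top d=J^\top v(\omega),\ x+d\ge0\big\}. \tag{2.2}$$

Comparison with $v=0$ and with $d=v(\omega)$ gives $\|v\|\le\|r\|$, $\|d+g\|\le2M$ and $\|d\|\le3M$. We write $\omega(x):=(x,\nabla f(x),c(x),\nabla c(x))$ and $d(x):=d(\omega(x))$.

**Definition 1** *A point $x\ge0$ is **regular** if*

$$\|\Pi(x-\nabla c(x)c(x))-x\|\ge\alpha\|c(x)\|\quad\text{and}\quad\|\nabla c(x)\lambda-\mu\|\ge\nu\|(\lambda,\mu)\|$$

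*for all $\lambda$ and all $\mu$ supported on $\{i:[x+d(x)]_i\le\varrho\}$. A run is regular if every iterate at which it samples is regular.*

These are Assumptions 4 and 5 of [1].

A *mini-batch estimate* is the mean of $B$ samples, projected onto the ball of radius $M$. A *SPIDER estimate* [11] is refreshed in this way every $\tau$ updates. At the other updates, one adds the mean of $S$ same-sample differences and projects. Batch sizes and epoch lengths are rounded up. If successive update points are at most $\Delta$ apart, the errors $e$ satisfy

$$\mathbb E e^p\le CB^{1-p}\qquad\text{and}\qquad \mathbb E e^p\le C(B^{1-p}+\tau\Delta^pS^{1-p}), \tag{2.3}$$

respectively. The second bound needs Assumption 3; see Appendix A.

Algorithm 1 is the method of [1] with identity Hessian model, unit regularization and fixed merit constants. Its accuracy parameter is $h=c_0\epsilon$. The constants $\beta_{\rm IS},c_0\in(0,1]$ are fixed in Section 3.

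**Algorithm 1** (NS-SQP [1]). Set $\rho_0=1$ and $T=\lceil1/h\rceil^2$. For $k=1,\dots,T$:

1. Form estimates $g_k,\tilde c_k,J_k$ at $x_k$. Set $r_k=\tilde c_k$ if $\|\tilde c_k\|>h$, and $r_k=0$ otherwise.
2. If $r_k\ne0$ and $\|\Pi(x_k-J_kr_k)-x_k\|\le\beta_{\rm IS}h$, stop and return $x_k$.
3. Compute $v_k,d_k$ from $(x_k,g_k,r_k,J_k)$, and set $\Delta_k=\|\tilde c_k\|-\|\tilde c_k+J_k^\top v_k\|$.
4. Let $\rho^{\rm tr}=2[g_k^\top d_k+\frac12\|d_k\|^2]_+/\Delta_k$, with $0/0=0$. Set $\rho_k=\rho_{k-1}$ if $\rho_{k-1}\ge\rho^{\rm tr}$, and $\rho_k=\max\{2\rho_{k-1},\rho^{\rm tr}\}$ otherwise.
5. Set $x_{k+1}=x_k+\eta_kd_k$, where $\eta_k=\min\{1,\,h/(M(1+\rho_k)\|d_k\|)\}$.

Return one of $x_1,\dots,x_T$ uniformly at random.

We use the following sampling schedules.

- **Schedule $b$**, for $3/(p-1)\le b<\infty$: mini-batches with $B_f=h^{-q}$, $B_J=h^{-b}$ and $B_c=h^{-\max\{b,2q\}}$.
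- **Schedule $\infty$**: exact evaluations.
- **Schedule sp**: SPIDER with $\tau=1/h$, $B_f=h^{-q}$, $S_f=h^{-1/(p-1)}$, $B_c=B_J=h^{-(p+2)/(p-1)}$ and $S_c=S_J=h^{-3/(p-1)}$.

Theorem 2 of [1] uses schedule $b_*:=(p+3)/(p-1)$, and Theorem 3 of [1] uses schedule sp.

**Definition 2** *The classes $\mathcal P_b$, $\mathcal P_\infty$ and $\mathcal P_{\rm sp}$ consist of the problems, of any dimension, on which Algorithm 1 with the corresponding schedule has a regular run with probability at least $1-h$. Problems in $\mathcal P_{\rm sp}$ must also satisfy Assumption 3.*

The theorems of [1] assume that the run is always regular. Theorem 1 shows that the expected KKT guarantee extends to these larger classes.

### 2.2 A three-phase method

Our method follows the SQP direction for a constant time, restores feasibility locally, and then minimizes a penalty model without further value samples. The constants $t_*,\delta$ come from Lemma 4, and $\vartheta$ comes from Lemma 1.

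**Algorithm 2** (accuracy parameter $h$).

*Phase I.* From $x_1$, take $K_1=\lceil t_*/\delta\rceil$ steps $x\leftarrow x+(t_*/K_1)d(\omega)$, forming $\omega$ from mini-batches of size $h^{-q}$.

*Phase II.* Let $K_2=\lceil(2/\vartheta)\log(1/h)\rceil$. For $k=0,\dots,K_2-1$, set $x\leftarrow x+v(\omega)$, forming $\omega$ from mini-batches of size $((K_2-k)h)^{-q}$. Call the result $x^\circ$.

*Phase III.* Restart the numbering with $x_0=x^\circ$, $r_0=0$ and $K=\lceil h^{-3}\rceil$. For $k=0,\dots,K-1$, form $g_k,J_k$ and compute

$$s_k\in\arg\min\big\{m_k(s):=g_k^\top s+h^{-1}\|r_k+J_k^\top s\|:\ x_k+s\ge0,\ \|s\|\le h^2\big\}.$$

Set $x_{k+1}=x_k+s_k$ and $r_{k+1}=r_k+J_k^\top s_k$. Return one of $x_0,\dots,x_{K-1}$ uniformly at random.

Phase III combines known ideas: a trust-region model of an exact penalty [12], a large penalty started near feasibility [13], and value tracking by linearization [14].

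## 3 Convergence analysis

We first show that the steps are stable near a single regular point. Part (2) below extends the sensitivity estimate of [1, Lemma 8] to perturbations of $x$. Part (3) gives contraction under *constant* estimation accuracy, whereas [1] uses accuracy $\mathcal O(\epsilon)$.

**Lemma 1** *There are constants $\vartheta,\delta_1\in(0,1)$ such that the following hold for every regular $\bar x$ and every admissible $\omega=(x,g,r,J)$.*

1. $\|v(\omega)-v(\omega(\bar x))\|\le C|\omega-\omega(\bar x)|$.
2. $\|d(\omega)-d(\bar x)\|\le C|\omega-\omega(\bar x)|$.
3. *If $\|x-\bar x\|+\|r-c(\bar x)\|+\|J-\nabla c(\bar x)\|\le\delta_1$, then $\|r+J^\top v(\omega)\|\le(1-\vartheta)\|r\|$.*
4. $\mathcal R(\bar x)\le C\|d(\bar x)\|$.

*Proof.* Bars denote exact quantities at $\bar x$. Let $e=|\omega-\omega(\bar x)|$ and $F=\{i:[\bar x+\bar d]_i>\varrho\}$. Regularity gives $\|\bar J_F\lambda\|\ge\nu\|\lambda\|$, where $\bar J_F$ consists of the rows in $F$. Hence

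$$\|J_F\lambda\|\ge\tfrac\nu2\|\lambda\|\quad\text{whenever }\|J-\bar J\|\le\tfrac\nu2. \tag{3.1}$$

The multipliers of (2.2) at $\bar x$ satisfy $\bar d+\bar g+\bar J\bar\lambda-\bar\mu=0$ and $\bar\mu_F=0$. Thus $\|(\bar\lambda,\bar\mu)\|\le2M/\nu$.

(1) In the variable $x+v$, both problems (2.1) minimize a $1$-strongly convex function over the orthant. Their gradients at $\bar x+\bar v$ differ by at most $Ce$. So their minimizers differ by at most $Ce$.

(2) The steps are bounded, so we may assume that $e$ is small. Drop the bounds indexed by $F$ from (2.2), and let $(\hat d,\lambda,\mu)$ solve the relaxed problem, with $\mu_F=0$. Put $w=(x+\hat d)-(\bar x+\bar d)$. Subtracting the optimality systems and using (1) gives

$$w+J(\lambda-\bar\lambda)-(\mu-\bar\mu)=e_1,\qquad J^\top w=e_2,\qquad\|e_1\|+\|e_2\|\le Ce .$$

The rows in $F$ and (3.1) yield $\|\lambda-\bar\lambda\|\le C(\|w\|+e)$. Complementarity yields $(\mu-\bar\mu)^\top w\le0$. Multiplying the first equation by $w$ therefore gives $\|w\|^2\le Ce(\|w\|+e)$, so $\|w\|\le Ce\le\varrho$. The dropped bounds then hold, and $\hat d=d(\omega)$.

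(3) Since $v$ does not depend on $g$, we may take $g=\bar g$.

Suppose first that $\|\bar r\|\ge\nu\varrho/16$. The vector $s=\Pi(\bar x-\bar J\bar r)-\bar x$ satisfies $(\bar J\bar r)^\top s\le-\|s\|^2$. Testing (2.1) with $s/(M^2+1)$ gives

$$\|\bar r+\bar J^\top\bar v\|^2\le\|\bar r\|^2-\frac{\|s\|^2}{M^2+1}\le\Big(1-\frac{\alpha^2}{M^2+1}\Big)\|\bar r\|^2 .$$

As $\|\bar r\|$ is bounded below, part (1) transfers this contraction to $\omega$, with a smaller margin, when $\delta_1$ is small.

Now suppose that $\|\bar r\|<\nu\varrho/16$. The case $r=0$ is trivial, so let $r\ne0$. Put $s^\circ=\bar x+\bar d-x$. Since $\|\bar J^\top\bar d\|=\|\bar J^\top\bar v\|\le2\|\bar r\|$, a small $\delta_1$ ensures that $\|J^\top s^\circ\|$ and $\|r\|$ are at most $\nu\varrho/4$. By (3.1), there is $s'$ supported on $F$ with

$$\|s'\|\le\varrho,\qquad J^\top(s^\circ+s')=-\frac{\nu\varrho}{4}\frac r{\|r\|}.$$

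Then $x+s^\circ+s'\ge0$. Hence $s=\frac{4\|r\|}{\nu\varrho}(s^\circ+s')$ is feasible for (2.1), with $J^\top s=-r$ and $\|s\|\le C\|r\|$. Testing (2.1) with $s/(1+C^2)$ gives $\|r+J^\top v\|^2\le\frac{C^2}{1+C^2}\|r\|^2$.

(4) With $(\bar\lambda,\bar\mu)$, the stationarity residual is $\|\bar d\|$, and $\bar\mu^\top\bar x=-\bar\mu^\top\bar d\le C\|\bar d\|$. Part (3) gives $\vartheta\|\bar r\|\le\|\bar J^\top\bar d\|\le M\|\bar d\|$. $\square$

Fix $\beta_{\rm IS}\le\vartheta/(M+1)$. Let $e_{f,k},e_{c,k},e_{J,k}$ be the errors of $g_k,\tilde c_k,J_k$, set to zero after early termination. Steps have length at most $h$, so (2.3) shows that every schedule satisfies

$$\mathbb Ee_{f,k}^p\le Ch^p,\qquad\mathbb Ee_{J,k}^p\le Ch^3,\qquad\mathbb Ee_{c,k}^p\le Ch^{\max\{3,2p\}}. \tag{3.2}$$

**Lemma 2** *Suppose that every generated iteration $j\le k$ of Algorithm 1 has $x_j$ regular and $e_{c,j}+e_{J,j}\le\delta_1/2$. Then the method does not stop in these iterations, $\rho_k\le C$, and $\eta_k\ge h/C$.*

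*Proof.* If $r_j=0$, then $d=0$ is feasible in (2.2), so $\rho^{\rm tr}=0$. Otherwise Lemma 1(3) gives $\Delta_j\ge\vartheta\|r_j\|$ and $(J_jr_j)^\top v_j\le-\vartheta\|r_j\|^2$.

For $s=\Pi(x_j-J_jr_j)-x_j$, the projection inequality $(s+J_jr_j)^\top(v_j-s)\ge0$ gives
$$(J_jr_j)^\top v_j\ge-(M+1)\|s\|\|r_j\|.$$
Hence $\|s\|\ge\beta_{\rm IS}\|r_j\|>\beta_{\rm IS}h$, and the method does not stop. Comparing $d_j$ with $v_j$ in (2.2) gives $\rho^{\rm tr}\le3M/\vartheta$. Thus $\rho_k\le6M/\vartheta$, and $\|d_k\|\le3M$ gives the bound on $\eta_k$. $\square$

**Theorem 1** *There is a constant $c_0$ such that, for every schedule, the output of Algorithm 1 satisfies*
$$\mathbb E[\mathcal R(\hat x)\,\mathbb I_{\{\text{the run is regular}\}}]\le\epsilon/2 .$$
*Schedule sp requires Assumption 3. On the class associated with the schedule, $\mathbb E\mathcal R(\hat x)\le\epsilon$.*

*Proof.* Let $\mathcal G$ be the event that the hypothesis of Lemma 2 holds with $k=T$. By (3.2) and Markov's inequality, the probability that the run is regular but $\mathcal G$ fails is at most $CTh^3\le Ch$.

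On $\mathcal G$ we use the descent argument of [1, Lemma 6]. Step 4 ensures $g_k^\top d_k-\rho_k\Delta_k\le-\frac12\|d_k\|^2$. Convexity gives $\|\tilde c_k+\eta_kJ_k^\top d_k\|\le\|\tilde c_k\|-\eta_k\Delta_k$. By smoothness,

$$f(x_{k+1})+\rho_k\|c(x_{k+1})\|\le f(x_k)+\rho_k\|c(x_k)\|-\tfrac12\eta_k\|d_k\|^2+C(h^2+he_{f,k}+he_{J,k}+e_{c,k}).$$

Moreover, $\eta_k\|d_k\|^2\ge h\|d_k\|/C-h^2$. The merit differences sum to at most $C$, because $\rho_k$ is nondecreasing and bounded. By (3.2), the last term has expectation at most $Ch^2$. Therefore
$$\mathbb E\Big[\mathbb I_{\mathcal G}\,\frac1T\sum_k\|d_k\|\Big]\le Ch .$$

On $\mathcal G$, Lemma 1(2) and (4) give $\mathcal R(x_k)\le C(\|d_k\|+e_{f,k}+e_{c,k}+e_{J,k}+h)$. Since $\mathcal R\le2M$ everywhere, both claims follow for small $c_0$. $\square$

**Discussion 1** Schedule $b=3/(p-1)$ uses $\mathcal O(\epsilon^{-(2p+1)/(p-1)})$ Jacobians and $\mathcal O(\epsilon^{-\max\{2p+1,4p-2\}/(p-1)})$ values. The limiting exponents are $5$ and $6$, which gives the improvement sought in [1]. The guarantee, however, is for $\mathcal P_{3/(p-1)}$ and not for $\mathcal P_{b_*}$.

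We now turn to Algorithm 2. A **$\delta$-regular path** is a finite sequence of steps $\bar x_{i+1}=\bar x_i+\bar\eta_i\bar d_i$ in the orthant, with $\bar x_1=x_1$, such that each step starts at a regular point and

$$0<\bar\eta_i\le1,\qquad\|\bar d_i-d(\bar x_i)\|\le\delta,\qquad\bar\eta_i\|\bar d_i\|\le\delta,\qquad\sum_i\bar\eta_i\ge1/\delta .$$

**Lemma 3** *Fix $\delta>0$. For small $\epsilon$, every problem in $\mathcal P_b$, $\mathcal P_\infty$ or $\mathcal P_{\rm sp}$ has a $\delta$-regular path.*

*Proof.* Let $T_0=\lceil C/(\delta h)\rceil\le T$ and fix a small $\delta'>0$. Consider the event that the run is regular and all errors in its first $T_0$ iterations are at most $\delta'$. By (3.2), its probability is at least $1-h-CT_0(h/\delta')^p$. This is positive for small $h$, because $p>1$. By Lemmas 1(2) and 2, any outcome in the event supplies the path. $\square$

**Lemma 4** *There are constants $t_*,\delta>0$ such that, if a $\delta$-regular path exists, then $\mathbb E\|c(x^\circ)\|\le Ch$ and $\mathbb Ef(x^\circ)-\inf f\le C$.*

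*Proof.* Let $e_k=|\omega_k-\omega(x_k)|$. Let $\mathcal G$ be the event that the errors $e_k$ of Phases I and II sum to at most $\delta$. We argue on $\mathcal G$ until the last paragraph.

*Phase I.* Put $t_i=\sum_{j<i}\bar\eta_j$. Lemma 1(3) and smoothness give
$$\|c(\bar x_{i+1})\|\le(1-\vartheta\bar\eta_i)\|c(\bar x_i)\|+C\bar\eta_i\delta .$$
By induction, $\|c(\bar x_i)\|\le Me^{-\vartheta t_i}+C\delta$.

Interpolate the path and the Phase I iterates linearly, using accumulated stepsize as time. Call the curves $\bar x(t)$ and $x(t)$. Each is within $C\delta$ of the start of its current step. Lemma 1(2), applied at the regular points $\bar x_i$, therefore gives

$$\|x'(t)-\bar x'(t)\|\le C(\|x(t)-\bar x(t)\|+\delta)$$

for almost every $t\le t_*$, provided that $\delta<1/t_*$. Gronwall's inequality yields $\|x(t_*)-\bar x(t_*)\|\le e^{Ct_*}\delta$.

Let $\bar x=\bar x_i$, where $t_i\le t_*<t_{i+1}$, so that $t_i\ge t_*-1$. Given $\sigma>0$, we can choose first $t_*$ and then $\delta\le\sigma$ so that the endpoint $x_0$ of Phase I satisfies $\|x_0-\bar x\|\le\sigma$ and $\|c(x_0)\|\le\sigma$.

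*Phase II.* Let $\sigma'=\min\{\delta_1,\vartheta/M\}/(2M+2)$ and $\sigma\le\sigma'$. While $\|x_k-\bar x\|\le\sigma'$, Lemma 1(3) applies and $\|r_k\|\le\vartheta/M$. Hence

$$\|c(x_{k+1})\|\le(1-\vartheta)\|r_k\|+\tfrac M2\|r_k\|^2+Ce_k\le(1-\tfrac\vartheta2)\|c(x_k)\|+Ce_k. \tag{3.3}$$

It follows that $\sum_{j\le k}\|v_j\|\le\sum_{j\le k}(\|c(x_j)\|+e_j)\le C\sigma$, with $C$ independent of $\sigma$. Fix $\sigma$ so that $(C+1)\sigma\le\sigma'$. By induction, (3.3) then holds throughout Phase II.

*Expectations.* By (2.3), $(\mathbb Ee_k^p)^{1/p}$ is at most $Ch$ in Phase I and $C(K_2-k)h$ in Phase II. Unrolling (3.3) gives $\mathbb E[\mathbb I_{\mathcal G}\|c(x^\circ)\|]\le Ch$. The inequalities of Minkowski and Markov give
$$\mathbb P(\mathcal G^c)\le C((K_1+K_2^2)h)^p\le Ch .$$
The total distance travelled is at most $C$ on $\mathcal G$, and at most $C\log(1/h)$ always. Both claims now follow from Assumption 1. $\square$

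The last phase needs no regularity.

**Lemma 5** *Suppose that $x^\circ$ satisfies the conclusions of Lemma 4. If the Phase III estimates satisfy $\mathbb Ee_{f,k}\le Ch$ and $\mathbb Ee_{J,k}\le Ch^2$, then $\mathbb E\mathcal R(\hat x)\le Ch$.*

*Proof.* Let $D_k=m_k(0)-m_k(s_k)\ge0$. Smoothness of $f$ gives

$$f(x_{k+1})+h^{-1}\|r_{k+1}\|\le f(x_k)+h^{-1}\|r_k\|-D_k+h^2e_{f,k}+Mh^4 .$$

Summing, we obtain $\mathbb E\|r_k\|\le Ch$ for all $k$, and $\sum_k\mathbb ED_k\le C$. Smoothness of $c$ gives

$$\|c(x_k)-c(x^\circ)-r_k\|\le\sum_{j<k}(h^2e_{J,j}+Mh^4).$$

Hence $\mathbb E\|c(x_k)\|\le Ch$.

The subproblem satisfies Slater's condition. By duality, there are $\|\lambda\|\le1/h$ and $\mu\ge0$ with

$$m_k(s_k)=\lambda^\top r_k-\mu^\top x_k-h^2\|g_k+J_k\lambda-\mu\| .$$

Since $\lambda^\top r_k\le m_k(0)$, we get $\mu^\top x_k+h^2\|g_k+J_k\lambda-\mu\|\le D_k$. Therefore
$$\mathcal R(x_k)\le\|c(x_k)\|+D_k/h^2+e_{f,k}+e_{J,k}/h .$$
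Averaging over the $K\ge h^{-3}$ iterations proves the claim. $\square$

## 4 Sample Complexity Analysis

### 4.1 Upper bounds

**Theorem 2** *Suppose that a $\delta$-regular path exists, with $\delta$ from Lemma 4. This holds on every class of Definition 2. Algorithm 2, with $h$ a small constant multiple of $\epsilon$, attains $\mathbb E\mathcal R(\hat x)\le\epsilon$ using*

$$\mathcal O(\epsilon^{-2-q}),\qquad\mathcal O(\epsilon^{-3-2q}),\qquad\mathcal O(\epsilon^{-q})$$

*gradient, Jacobian and value calls, respectively. Under Assumption 3, the first two counts improve to $\mathcal O(\epsilon^{-1-q})$ and $\mathcal O(\epsilon^{-1-2q})$.*

*Proof.* Phases I and II use $\mathcal O(h^{-q})$ calls, since $\sum_jj^{-q}<\infty$.

In Phase III, update the Jacobian estimate at every iteration and the gradient estimate every $\lceil1/h\rceil$ iterations. Put $A=h^2$ for the Jacobian and $A=h$ for the gradient. Each estimate is updated $\mathcal O(1/(hA))$ times, and the iterate moves at most $2A$ between updates.

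Mini-batches of size $A^{-q}$ give expected error $\mathcal O(A)$ at total cost $\mathcal O(h^{-1}A^{-1-q})$. Under Assumption 3, use SPIDER with $B=A^{-q}$, $\tau=1/A$ and $S=A^{1-q}$. By (2.3), the expected error is again $\mathcal O(A)$, and the cost is $\mathcal O(h^{-1}A^{-q})$. Lemmas 3–5 complete the proof. $\square$

The saving in samples is paid for with $\mathcal O(\epsilon^{-3})$ convex subproblems, compared with $\mathcal O(\epsilon^{-2})$ for NS-SQP.

### 4.2 The hard instances

Our instances begin with a long, shallow slope. While descending it, NS-SQP observes a rare Jacobian signal that points in a hidden direction $\theta_0$. Negative curvature of the objective amplifies this signal. At the end of the slope, the constraint remains regular where the displacement along $\theta_0$ is large. Where it is small, the constraint degenerates, and a KKT point can be found only by solving a long chain to accuracy $\epsilon^2$.

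Fix a nondecreasing $C^\infty$ function $\chi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define

$$\mathrm{sat}(y)=\int_0^y\chi(2-|r|)\,dr,\qquad\varphi(a)=a\chi(2-2a),\qquad P(z)=-\int_0^{\|z\|}\varphi(a)\,da .$$

The following chain is a version of that of Carmon et al. [7], with the smooth truncation of Arjevani et al. [8]. It is proved in Appendix A.

**Lemma 6** *For each $L\ge1$ there are smooth $H,Y:\mathbb R^L\to\mathbb R$ with the following properties, where $C$ is absolute.*

1. *$|H|\le4L$, $\|\nabla H\|\le C\sqrt L$, $\|\nabla^2H\|\le C$ and $|s^\top\nabla H(s)|\le CL$. Also $|Y|,\|\nabla Y\|,\|\nabla^2Y\|\le C$.*
2. *If $|s_L|<1$, then some $j$ satisfies $|s_j|<1$ and $\partial_jH(s)\le-1/2$.*
3. *Let $0\le l<L$. On the set where $|s_j|<1/4$ for all $j>l$, the function $H-Y$ depends only on $s_1,\dots,s_l$, while $H$ and $Y$ depend only on $s_1,\dots,s_{l+1}$.*

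Set $\gamma=1500\epsilon^2$, and choose a length scale $\ell\in\{\gamma,1\}$. Let

$$L=\Big\lfloor\frac{\epsilon}{4\gamma\ell}\Big\rfloor,\qquad\pi_1=\gamma^q,\qquad1\le N\le\frac{L}{16\pi_1},\qquad\pi_0=\frac1{16N}. \tag{4.1}$$

Here $N$ will be the Jacobian budget. Its largest permitted value has order $\epsilon^{-3-2q}$ if $\ell=\gamma$, and order $\epsilon^{-1-2q}$ if $\ell=1$.

Write $x=x_1+(t,y,z,u)$, where $t,y\in\mathbb R$, $z\in\mathbb R^{n_0}$ and $u=(u_1,\dots,u_L)\in(\mathbb R^{n_0})^L$. The $y$-coordinate of $x_1$ is $4$, and all its other coordinates are $1/\epsilon+2$. For unit vectors $\theta_0,\dots,\theta_L\in\mathbb R^{n_0}$, put

$$\kappa(z)=\langle\theta_0,z\rangle\chi(4-\|z\|),\qquad s_j=\langle\theta_j,u_j\rangle/\ell .$$

With $t_0=1/\epsilon$ and $t_1=t_0+\log(1/\epsilon)$, define

$$\sigma(t)=20\epsilon+\frac1{2+e^{t-t_0}},\qquad G(t)=1-\chi(t-t_0)(1-\sigma(t)),$$

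$$w(t,z)=\chi(t-t_0)\big(1-\chi(4\kappa(z)-1)\big).$$

Then $20\epsilon\le\sigma\le G\le1$ and $|G'|\le CG$. Also $G=1$ for $t\le t_0$, and $G\le21\epsilon$ for $t\ge t_1$.

The objective is deterministic and independent of the vectors $\theta_j$:

$$f(x)=y-V(t)+P(z)+Z(u),$$

$$V(t)=D\epsilon\int_0^t\frac{\chi(t_1+1-r)}{G(r)}\,dr,\qquad Z(u)=\int_0^{\|u\|}\chi(r-1/\epsilon)\,dr .$$

The absolute constant $D\ge1$ is fixed in Lemma 7.

Let $\zeta_0\sim\mathrm{Bernoulli}(\pi_0)$, $\zeta_1\sim\mathrm{Bernoulli}(\pi_1)$ and $\zeta_2\sim\mathrm{Unif}[-0.1,0.1]$ be independent. The single constraint has samples

$$\mathbf C(x;\zeta)=(1-w+w\sigma(t))\,\mathrm{sat}(y)+w\,\mathbf W(u;\zeta_1)+\epsilon^4\zeta_0\kappa(z)+\zeta_2, \tag{4.2}$$

$$\mathbf W(u;\zeta_1)=\gamma\ell\,\chi(3-\epsilon\|u\|)\big[H(s)+(\zeta_1/\pi_1-1)Y(s)\big].$$

We check the assumptions. Let $W=\mathbb E\mathbf W$. Lemma 6(1) gives $|W|\le\epsilon$ and bounds the first two derivatives of $W$ by an absolute constant. Hence $c$ and its first two derivatives are bounded. The first two derivatives of $f$ are also bounded. Since $1/G(t)\le3e^{t-t_0}$ for $t\ge t_0$, we have $\sup V\le C$, so $f(x_1)-\inf f\le C$.

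The function multiplying $\zeta_1/\pi_1-1$ in (4.2) has value, gradient and Hessian bounded by $C\gamma\ell$, $C\gamma$ and $C\gamma/\ell$. Moreover,
$$(\mathbb E|\zeta_1/\pi_1-1|^p)^{1/p}\le2\pi_1^{-1/q}=2/\gamma .$$
The remaining noise terms are bounded, together with their first two derivatives. Thus Assumptions 1 and 2 hold whenever $M\ge M_0$, for an absolute constant $M_0\ge2$. If $\ell=1$, Assumption 3 holds as well.

**Lemma 7** *For a suitable absolute constant $D$, the following holds. If $|\kappa(z)|\le1/4$, and either $\|u\|\ge1/\epsilon+1$ or $|s_L|<1$, then $\mathcal R(x)\ge8\epsilon$.*

*Proof.* Suppose not. Then there are $\lambda$ and $\mu\ge0$ for which $|c(x)|$, $\mu^\top x$ and $\|\nabla f+\lambda\nabla c-\mu\|$ are all less than $8\epsilon$. For this $z$,

$$c=G(t)\,\mathrm{sat}(y)+\chi(t-t_0)W(u)+\epsilon^4\pi_0\kappa(z).$$

Hence $G|\mathrm{sat}(y)|\le10\epsilon$, so $|y|\le1/2$ and $\mu_y\le8\epsilon$. Stationarity in $y$ gives $|1+\lambda G|\le16\epsilon$, and therefore
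$$1/(2G)\le|\lambda|\le2/G .$$

Suppose that $t\le t_1$. Since $|\partial_tc|\le C\epsilon$, we have $|\lambda\partial_tc|\le C_1\epsilon/G$ for an absolute $C_1$ independent of $D$. The $t$-component of the residual is then at most $(C_1-D)\epsilon/G$. Choosing $D=C_1+8$ gives a contradiction.

Hence $t>t_1$, and $1/(42\epsilon)\le|\lambda|\le1/(10\epsilon)$.

If $\|u\|\ge1/\epsilon+1$, test the residual against $u/\|u\|$. The derivative of $Z$ in this direction is $1$. Lemma 6(1) gives $|u^\top\nabla W|\le C\epsilon$, and $\mu_u^\top u\le\mu^\top x$. So this component is at least $1-C\epsilon$, a contradiction.

Otherwise, all $u$-coordinates of $x$ are at least $1$, so $\|\mu_u\|\le8\epsilon$. Take $j$ from Lemma 6(2), and test against $\theta_j$ in block $j$. The derivative of $W$ is at most $-\gamma/2$, and that of $Z$ has modulus at most $\epsilon$. The residual is therefore at least $\gamma/(84\epsilon)-9\epsilon>8\epsilon$, again a contradiction. $\square$

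The next lemma shows that NS-SQP avoids the degenerate region.

**Lemma 8** *Let $K_0=\lfloor1/(2D\epsilon^2)\rfloor$, and let $K'$ be the number of full Jacobian batches drawn in the first $K_0$ iterations of Algorithm 1. For every $n_0$ and $\theta_0,\dots,\theta_L$, the noise-free run is regular. A sampled run is regular with probability at least*
$$1-\exp\big(-K'\min\{1,B_J\pi_0\}/8\big).$$

*Proof.* First consider the problem with $w$ replaced by $0$. We show by induction that every iterate satisfies

$$u=0,\qquad z=a\theta_0,\qquad0\le a\le3,\qquad|y|\le\tfrac14, \tag{4.3}$$

and that $a$ and $t$ are nondecreasing.

At such iterates the gradient estimate is exact, and $J=(0,1,\beta\theta_0,0)$ with $0\le\beta\le\epsilon^4$. Here $\beta/\epsilon^4$ is the mean of $\zeta_0$ in the latest full Jacobian batch, or $\pi_0$ in the noise-free run. Also $|\tilde c-y|\le0.1+3\epsilon^4\le1/8$. For SPIDER, this last bound holds because the increments of $a$ are nonnegative and sum to at most $3$. In particular, $|r|\le1/2$.

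Solving (2.1) and (2.2) without the bounds gives $v=-Jr/(2+\beta^2)$, $d_u=0$, $d_z=d_a\theta_0$, and

$$d_t=V'(t),\qquad d_y=-\frac{\beta(\varphi(a)+\beta)}{1+\beta^2}-\frac r{2+\beta^2},\qquad d_a=\frac{\varphi(a)+\beta}{1+\beta^2}-\frac{\beta r}{2+\beta^2}.$$

All coordinates of $x+v$, $x+d$ and $x-Jr$ exceed $1$, so these are the actual steps. Moreover,

$$\tfrac12(\varphi(a)+\beta)\le d_a\le\varphi(a)+2\beta. \tag{4.4}$$

Since $\varphi\le1$, $\varphi=0$ on $[1,\infty)$ and $T\le\epsilon^{-3}$, we get $a\le2+2T\epsilon^4\le3$. Up to an error of $2\epsilon^4$, the new $y$ is a convex combination of $y$ and $y-\tilde c$. So $|y|\le1/8+2T\epsilon^4\le1/4$. This proves (4.3).

The same formulas hold for the exact data at each iterate. They show that no bound is near-active, that $\|\nabla c\|\ge1$, and that the projected residual has norm at least $|c|$. Every iterate is therefore regular. The sampled projected residual has norm at least $|r|$, so the method never stops early. Since $\Delta_k\ge|r_k|/2$, the merit argument of Lemma 2 gives $\eta_k\ge h/C\ge\epsilon^2$.

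While $t\le t_0$, an iteration increases $t$ by $D\epsilon\eta_k$. Hence $t\le t_0/2$ after $K_0$ iterations. Let $\mathcal E$ be the event that $\beta\ge\epsilon^4\pi_0/2$ in one of these iterations. On $\mathcal E$, (4.4) gives $a\ge\epsilon^6\pi_0/4$ after $K_0$ iterations. From then on, while $a<1/2$, each iteration multiplies $a$ by at least $1+\eta_k/2\ge e^{\eta_k/3}$.

Suppose that the first iterate with $t>t_0$ had $a<1/2$. The intervening stepsizes sum to at least $1/(2D\epsilon^2)$, so

$$a\ge\tfrac14\epsilon^6\pi_0\exp\big(1/(6D\epsilon^2)\big)>\tfrac12 .$$

The last inequality holds because $1/\pi_0$ is polynomially bounded in $1/\epsilon$. This is a contradiction.

Thus, on $\mathcal E$, every iterate has $t\le t_0$ or $\kappa(z)\ge1/2$. At such points the true $w$ vanishes together with its gradient. The run on the true problem therefore coincides with the run just analyzed, and it is regular.

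The event $\mathcal E$ holds in the noise-free run. By the Paley–Zygmund inequality, each full batch gives $\beta\ge\epsilon^4\pi_0/2$ with probability at least $\min\{1,B_J\pi_0\}/8$. The batches are independent, which proves the claim. $\square$

**Lemma 9** *Consider a randomized algorithm with at most $N$ Jacobian calls and at most $N'<\infty$ calls in total. For large $n_0$, there are $\theta_0,\dots,\theta_L$ such that $\mathbb P(\mathcal R(\hat x)\ge8\epsilon)\ge3/4$.*

*Proof.* Draw the vectors $\theta_j$ independently and uniformly from the unit sphere. Objective calls reveal nothing about them.

Define an *ideal* interaction as follows. Its level is the number of Jacobian calls so far with $\zeta_1=1$. A constraint call is answered from (4.2), with $\theta_0$ replaced by zero and with $\theta_j$ replaced by zero for all $j$ above the level. The present call is included when computing this level.

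Treat the output as a final query. For a query made when the level is $l$, let $\Xi$ be the sum, over its points, of

$$|\kappa(z)|+\mathbb I_{\{\|u\|\le3/\epsilon\}}\sum_{j>l}|s_j|,$$

computed with the true vectors. The ideal interaction never uses $\theta_0$, and it does not use $\theta_j$ while its level is below $j$. For any fixed vector $e$, $\mathbb E|\langle\theta_j,e\rangle|\le\|e\|/\sqrt{n_0}$. Hence the expected sum of $\Xi$ over all queries tends to $0$ as $n_0\to\infty$.

Couple the real interaction with the ideal one, using the same vectors, internal randomness, $\zeta_0$ and $\zeta_1$. Suppose that their histories agree before a call.

For a Jacobian call with $\Xi<1/4$ and $\zeta_0=0$, the answers agree. Indeed, $w$ is locally independent of $z$. The chain term is covered by Lemma 6(3) if $\|u\|\le3/\epsilon$, and it vanishes locally otherwise.

For a value call, the answers before $\zeta_2$ is added differ by at most $C_\epsilon\Xi$, where $C_\epsilon$ is independent of $n_0$. The uniform variables can therefore be coupled so that the answers differ with probability at most $5C_\epsilon\Xi$.

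The two interactions thus differ with probability at most $N\pi_0+o(1)=1/16+o(1)$. The expected final level is at most $N\pi_1\le L/16$, so the level reaches $L$ with probability at most $1/16$. For large $n_0$, the real output satisfies the hypothesis of Lemma 7 with probability at least $3/4$. Some fixed choice of the vectors attains this probability. $\square$

### 4.3 Lower bounds and the minimax rates

**Theorem 3** *Let $M\ge M_0$. There is a constant $c_1>0$ with the following property. Take either*

1. *$\mathcal P=\mathcal P_b$ with $3/(p-1)\le b\le\infty$, and $N=c_1\min\{\epsilon^{-b-2}/\log(1/\epsilon),\ \epsilon^{-3-2q}\}$; or*
2. *$\mathcal P=\mathcal P_{\rm sp}$ and $N=c_1\epsilon^{-1-2q}$.*

*For every randomized algorithm with at most $N$ Jacobian calls and a finite, dimension-independent total budget, some problem in $\mathcal P\cap\mathcal P_\infty$ has*
$$\mathbb P(\mathcal R(\hat x)\ge8\epsilon)\ge3/4 .$$
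*This problem has one constraint and a known deterministic objective.*

*Proof.* Use $\ell=\gamma$ in case 1 and $\ell=1$ in case 2. Then (4.1) holds for small $c_1$, and Lemma 9 gives the stated failure probability. Lemma 8 gives membership in $\mathcal P_\infty$. It remains to check membership in $\mathcal P$ for the sampled schedules.

In case 1, $K'=K_0$ and $B_J\ge\epsilon^{-b}$. For small $c_1$, this gives $K'\min\{1,B_J\pi_0\}/8\ge\log(1/h)$.

In case 2, $K'\ge1/(C\epsilon)$, and
$$K'B_J\pi_0\ge C^{-1}\epsilon^{-(2-p)/(p-1)}.$$
The same inequality therefore holds for small $\epsilon$. In both cases, Lemma 8 shows that the run is regular with probability at least $1-h$. $\square$

Schedule $b$ uses $\mathcal O(\epsilon^{-b-2})$ Jacobian samples, and $b_*+2>3+2q$ for $p<2$. Theorems 1–3 therefore give our main result.

**Theorem 4** *Let $p\in(1,2)$, $M\ge M_0$ and $3/(p-1)\le b<\infty$. For small $\epsilon$,*

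$$\frac1C\min\Big\{\frac{\epsilon^{-b-2}}{\log(1/\epsilon)},\ \epsilon^{-\frac{5p-3}{p-1}}\Big\}\le N_J(\mathcal P_b)\le C\min\Big\{\epsilon^{-b-2},\ \epsilon^{-\frac{5p-3}{p-1}}\Big\}.$$

*Moreover,*

$$N_J(\mathcal P_{b_*})\asymp N_J(\mathcal P_\infty)\asymp\epsilon^{-\frac{5p-3}{p-1}},\qquad N_J(\mathcal P_{\rm sp})\asymp\epsilon^{-\frac{3p-1}{p-1}}.$$

**Discussion 2** For $3/(p-1)\le b\le1+2q$, NS-SQP with schedule $b$ is optimal in Jacobian samples on its own class, up to a logarithm. Beyond this threshold, larger batches do not make the class harder. The two schedules of [1] exceed the minimax rates by the factors $\epsilon^{-2(2-p)/(p-1)}$ and $\epsilon^{-(2-p)/(p-1)}$, whose exponents vanish as $p\uparrow2$.

Reducing the batches can also destroy the hypothesis. Let $p>4/3$, and apply Theorem 3 for $\mathcal P_{b_*}$ to the cheaper method of Discussion 1. On the resulting problem, Lemma 8 shows that the run with schedule $b_*$ is regular except with probability $\exp(-\epsilon^{-\Omega(1)})$. The cheaper run has residual at least $8\epsilon$ with probability at least $3/4$. By Theorem 1 and Markov's inequality, it is therefore irregular with probability at least $11/16$.

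### 4.4 Dependence on the regularity constants

Gronwall's inequality makes the constants in Theorem 2 exponentially large in the problem parameters. On $\mathcal P_\infty$, some exponential dependence is unavoidable.

**Proposition 1** *Let $M$ be a sufficiently large absolute constant, $\nu=\alpha\le1/4$, $\varrho=1$ and $\epsilon<\alpha/4$. Any algorithm with a finite, dimension-independent budget that attains $\mathbb E\mathcal R(\hat x)\le\epsilon$ on $\mathcal P_\infty$ needs more than $\frac14e^{1/(8\alpha^2)}$ objective-gradient calls. This holds even with exact constraint oracles.*

*Proof.* Let all coordinates of $x_1$ equal $7$, and write $x=x_1+(t,z)$. Take $\xi\sim\mathrm{Bernoulli}(\pi)$ with $\pi=e^{-1/(8\alpha^2)}$, and set

$$\mathbf F(x;\xi)=P(z)-\xi\,\mathrm{sat}(\kappa(z)),$$

$$c(x)=\alpha(\mathrm{sat}(t)-1)-2\alpha\chi(4t-1)\big(1-\chi(4\kappa(z)-1)\big).$$

Assumptions 1–3 hold with an absolute constant.

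As long as $t\le1/4$ or $\kappa(z)\ge1/2$, the noise-free iterates have $z=a\theta_0$, $0\le a\le3$ and $0\le t\le1$. Their steps satisfy

$$0\le d_t\le\alpha^2(1-t),\qquad d_a=\varphi(a)+\pi\,\mathrm{sat}'(a).$$

These iterates are regular, because $\|\nabla c\|=\alpha$ and no bound is near-active. While $a<1/2$, each step multiplies $a+\pi$ by $1+\eta_k\ge e^{\eta_k/2}$. Passing $t=1/4$ requires $\sum_k\eta_k\ge1/(4\alpha^2)$. If $a$ were still below $1/2$ at that time, we would have $a+\pi\ge1$, which is impossible. So the whole run is regular.

If $\kappa(z)\le1/4$, then $|c(x)|\ge\alpha/2$ for every $t$. Draw $\theta_0$ uniformly, and compare with the interaction in which $\theta_0$ is replaced by zero, as in Lemma 9. The two agree until a query has $|\kappa|\ge1/4$ or a gradient call has $\xi=1$. With at most $1/(4\pi)$ gradient calls and large $n_0$, the output therefore has $|c(\hat x)|\ge\alpha/2$ with probability at least $1/2$. Hence $\mathbb E\mathcal R(\hat x)\ge\alpha/4$ for some $\theta_0$. $\square$

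## 5 Conclusion

A constraint qualification that holds with high probability along a run defines a problem class whose difficulty depends on the sampling effort of that run. For NS-SQP with the schedules of Section 2.1, we determined this dependence for Jacobian samples up to a logarithmic factor. For the two schedules of [1], the rates are tight up to constants. Their exponents can be improved for each $p<2$, but the limits $7$ and $5$ are optimal on the corresponding classes.

Our lower bounds use high dimension and permit a very small probability of an irregular run. We have not determined the minimax rates in fixed dimension, or for sampled runs that are regular with probability one.

## A Technical Lemmas

*Proof of (2.3).* This is the argument of [1, Lemmas 9 and 10]. The inequality of [15],

$$\|a+e\|^p\le\|a\|^p+p\|a\|^{p-2}\langle a,e\rangle+2^{2-p}\|e\|^p,$$

shows that adding a conditionally centered vector $e$ increases a $p$th moment by at most $2\mathbb E\|e\|^p$. The error of a mean of $B$ samples therefore has $p$th moment at most $CB^{1-p}$. Under Assumption 3, each SPIDER update adds at most $C\Delta^pS^{1-p}$. Projection onto a ball containing the true value does not increase the error. $\square$

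*Proof of Lemma 6.* Let $\Psi(r)=\chi(2r-1)$, $\Phi(r)=2+\arctan r$, $\Gamma(r)=\chi(4|r|-1)$ and $s_0=1$. Define

$$Q_i=\Psi(-s_{i-1})\Phi(-s_i)-\Psi(s_{i-1})\Phi(s_i),\qquad\Lambda_i=\chi\Big(1-\sum_{j\ge i}\Gamma(s_j)^2\Big),$$

and set $H=\sum_{i=1}^LQ_i$ and $Y=\sum_{i=1}^L\Lambda_iQ_i$.

(1) We have $|Q_i|\le4$. Both $\partial_jH$ and $s_j\partial_jH$ are bounded, and $\nabla^2H$ is tridiagonal with bounded entries. This gives the bounds on $H$.

At a given $s$, let $i_*=1+\max\{j\ge0:|s_j|>1/2\}$. For $i>i_*$, $Q_i$ and all its derivatives vanish at $s$. For $i<i_*$, the same holds for $\Lambda_i$. So at most one term contributes to $Y$ and its derivatives. Where $\sum_{j\ge i}\Gamma(s_j)^2\le1$, this sum has a bounded gradient and a bounded diagonal Hessian. The bounds on $Y$ follow.

(2) Every term of $\partial_jH$ is nonpositive. Let $j\ge1$ be the first index with $|s_j|<1$. Then $|s_{j-1}|\ge1$, so $\partial_jH\le-\Phi'(s_j)\le-1/2$.

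(3) On the stated set, $Q_i=0$ for $i>l+1$, and $\Lambda_{l+1}=1$. For $i\le l$, both $Q_i$ and $\Lambda_i$ depend only on $s_1,\dots,s_l$. Hence $H-Y=\sum_{i\le l}(1-\Lambda_i)Q_i$, and both claims follow. $\square$
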